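\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{definition}{\medskip\noindent{\bf Definition:}}{\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fix}{C_{\mathrm{fix}}}
\newcommand{\lin}{C_{\mathrm{lin}}}

\begin{document}

\title{The Middle Half: Benchmark Design under Unknown Manipulation Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The benchmark that best resists manipulation depends on the cost of manipulation, which its designer rarely knows. I show that the interquartile mean is at least half as costly to manipulate as any symmetric benchmark tailored to the true environment. This holds for every target bias, every cost that is concave (with or without a fixed cost) or convex (without one), and every symmetric single-peaked price distribution in a regular class that includes the normal and the Cauchy. No symmetric benchmark guarantees more than half. More generally, the shares guaranteed against fixed and against convex variable costs add up to at most one, and trimmed means attain every positive split. On the same distributions, the interquartile mean guarantees a quarter under arbitrary nondecreasing costs. I also construct the efficient benchmarks for markets in which fixed and variable costs call for different, known, weights.

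\textbf{Key Words:} Financial benchmarks, oracles, robust design, trimmed means.

\medskip
\noindent\textbf{JEL Classification:} G14, D47, D81, D82.
\end{abstract}

\section{Introduction}

A price \emph{benchmark}, or oracle, turns many quotes into the single number on which loans and derivatives settle. Anyone with a large position has a reason to push that number, and the aggregation formula determines how expensive it is to do so. \citet{hv} ranks formulas by the least cost of creating a given bias. He finds that the mean is optimal under convex variable costs, and the median under a fixed cost per manipulated price. When both costs are present and prices have no dispersion, he gives conditions under which a trimmed mean is optimal. Its trimming depends on the two costs and on the bias that the manipulator wants.

A designer seldom has this information. The formula is written into long-lived contracts, whereas costs move with the technology of trading, as flash loans and auctions for transaction ordering have shown. Even for a constant-product market maker, the shape of the cost depends on how the attack is run. The fees on a round trip are concave in the distortion \citep{hv}, while the mark-to-market loss from raising the price is first convex and then concave \citep{mmm}. A wrong guess can remove all protection. Under fixed costs, the mean can be moved anywhere almost for free. Under linear costs and dispersed prices, a small bias in the median costs a vanishing fraction of the same bias in the mean.

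This paper asks how much protection a single formula can give when the cost, the price distribution and the target bias are all unknown. I compare each formula with the best one that a fully informed designer could choose, and look for the largest share of that designer's manipulation cost that can be guaranteed. As in \citet{hv}, the comparison is among \emph{symmetric} benchmarks, those that report the centre of any symmetric distribution.

The main result (Proposition~\ref{promain}) is that the largest share is one half, and that it is attained by the \emph{interquartile mean}: discard the top and bottom quarters of the prices and average the rest. Up to rounding, this was the LIBOR formula. The result covers all concave costs, with any fixed component, and all convex costs without a fixed component. Prices are symmetric and single-peaked, and satisfy a regularity condition that holds for log-concave densities and for Student densities as heavy-tailed as the Cauchy. Thus, if some tailored formula deters every attack worth less than \$100 million, the interquartile mean deters every attack worth less than \$50 million.

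Behind this lies an exact trade-off (Proposition~\ref{profrontier}). Over regular distributions, the shares that a benchmark guarantees against fixed and against linear costs add up to at most one. Trimming a fraction $\tau$ from each tail yields the shares $2\tau$ and $1-2\tau$. The advantage of trimmed means also holds distribution by distribution (Proposition~\ref{prodom}). Consider the symmetric benchmarks that, under linear costs, always cost at least $1-2\tau$ times as much to move as the mean. Among them, the $\tau$-trimmed mean is the costliest to manipulate under fixed costs, for every bias and every symmetric single-peaked distribution.

The difficulty is that, with dispersion and mixed costs, the problem of manipulating a trimmed mean is neither convex nor separable. My approach avoids solving it. I derive a family of inequalities that the displacements in any successful attack must satisfy, whatever the cost. They say that a displacement counts at face value only up to a cap. For the interquartile mean, the cap equals the average displacement in an explicit attack that defeats \emph{every} symmetric benchmark, and the factor one half follows. The same inequalities handle costs of any shape (Proposition~\ref{proall}). For every nondecreasing cost, the interquartile mean guarantees a quarter at regular distributions. At log-concave distributions, symmetric or not, it guarantees a sixth against any translation-equivariant rival. I do not know the best constants in these two statements.

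In a heterogeneous market, fixed costs call for one set of weights and variable costs for another. Suppose that the designer knows both sets but not which cost matters. I construct a doubly weighted trimmed mean that has the dominance property just described, with no proportionality between the two sets (Proposition~\ref{prohet}). When all subpopulations share a regular distribution, the overlap between the two sets of weights determines the best guarantee to within a factor of two (Proposition~\ref{prooverlap}).

The closest paper is \citet{hv}. I take from it the model, the optimality of the mean and the median in the polar cases, and the principle that a manipulation which preserves symmetry bounds the cost of manipulating every symmetric benchmark. \citet{mmm} optimise the weights of means and medians for a given cost of trading against automated market makers. \citet{bfm} and \citet{dd} design weighted averages in other models of manipulation. These papers optimise for a specified model of costs, whereas here one formula must serve for all costs in a large class. In this respect the paper follows the literature on robust contracts and mechanisms; see \citet{carroll} and, for ratio criteria, \citet{hartline}.

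The analysis is also related to robust statistics. The symmetrisation argument goes back to the proof in \citet{huber} that the median has the smallest maximum bias under contamination. \citet{mz} minimise that bias among M-estimators subject to an efficiency constraint. Proposition~\ref{prodom} ranges over all symmetric functionals, and its constraint is a global version of the local-shift sensitivity of \citet{hampel}. Maximin ratios of \emph{variances} have a long history \citep{gastwirth}, and \citet{bl} recommend trimmed means because their efficiency relative to the mean is at least $(1-2\tau)^2$. More recently, \citet{cd} study minimax estimation under Wasserstein perturbations, \citet{ngs} obtain rates when such perturbations are combined with outliers, and \citet{jaffe} find the frontier between variance and infinitesimal sensitivity. My criterion is instead the cost of a bias of any size, relative to the optimum for the true cost function.

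Section~\ref{secModel} sets out the model. Section~\ref{secOpt} treats a homogeneous market and Section~\ref{secHet} a heterogeneous one. Section~\ref{secConclusion} concludes. Appendix~\ref{appProofs} contains the proofs, and Appendix~\ref{appReg} verifies regularity for standard distributions.

\section{The Model}
\label{secModel}

Unmanipulated prices have distribution $F$. A \emph{manipulation} is a pair of random variables $(X,Y)$ with $X\sim F$, meaning that the price $X$ is moved to $Y$. It costs
\[
\E\, C(|Y-X|),
\]
where the \emph{cost function} $C:[0,\infty)\to[0,\infty)$ is nondecreasing and $C(0)=0$. A fixed cost $k$ and a variable cost $c$ correspond to $C(q)=k+c(q)$ for $q>0$. Concavity and convexity always refer to $C$ on $[0,\infty)$. A concave cost can therefore include any fixed cost, while a convex cost includes none. Two leading cases are the pure fixed cost $\fix(q)=\mathbf 1\{q>0\}$ and the linear cost $\lin(q)=q$.

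I call $F$ \emph{symmetric single-peaked} with centre $P$ if it is degenerate at $P$ (the case of no dispersion) or has a density that is a nonincreasing function of $|x-P|$. In both cases
\[
H(x)\equiv\Pr(|X-P|\le x)
\]
is positive and concave for $x>0$.

\begin{definition}
$F$ is \emph{regular} if it is symmetric single-peaked and $x\,(1-H(x))/H(x)$ is nonincreasing in $x>0$.
\end{definition}

Regularity says that the odds of a price lying within $x$ of the centre grow at least in proportion to $x$. It holds when there is no dispersion. Appendix~\ref{appReg} shows that it also holds for every symmetric log-concave density and for Student densities with at least one degree of freedom.

A \emph{benchmark} $B$ assigns a real number to every distribution of prices, and I write $B(Y)$ for its value at the distribution of $Y$. It is \emph{symmetric} if it equals the centre at every symmetric distribution, \emph{monotone} if $Y\ge X$ implies $B(Y)\ge B(X)$, and \emph{translation-equivariant} if $B(Y+a)=B(Y)+a$. For $\tau\in(0,1/2)$, the $\tau$-trimmed mean is
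\[
T_\tau(Y)\equiv\frac1{1-2\tau}\int_\tau^{1-\tau}Q_Y(u)\,du,
\]
where $Q_Y$ is the left-continuous quantile function. It has all three properties. The interquartile mean is $T_{1/4}$.\footnote{The median is the midpoint of the interval of medians. So that the mean is defined everywhere, I take it to be $\limsup_{\tau\downarrow0}T_\tau$ when this is finite, and the median otherwise. It is the usual mean whenever the first moment is finite.}

\section{Optimal Benchmarks under Unknown Costs}
\label{secOpt}

The \emph{resistance} of $B$ to a bias $\Delta>0$ is
\[
R_B(F,\Delta,C)\equiv\inf\bigl\{\E\, C(|Y-X|):\ X\sim F,\ |B(Y)-B(X)|\ge\Delta\bigr\}.
\]
For symmetric $F$, let $R^*(F,\Delta,C)$ be its supremum over all symmetric benchmarks. This is what a designer who knew $F$, $\Delta$ and $C$ could achieve. Since costs can be arbitrarily small, the worst-case level of resistance does not distinguish between formulas. I therefore measure resistance relative to $R^*$.

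\begin{definition}
A symmetric benchmark $B$ \emph{secures the share $\rho$} at $F$ under $C$ if $R_B(F,\Delta,C)\ge\rho\,R^*(F,\Delta,C)$ for every $\Delta>0$.
\end{definition}

\begin{proposition}
\label{promain}
The interquartile mean secures the share $1/2$ at every regular distribution under every concave cost and every convex cost. No symmetric benchmark secures a larger share at every regular distribution, even if the cost is known to be either $\fix$ or $\lin$.
\end{proposition}

Two costs already hold the designer to one half, and the remaining concave and convex costs do no further damage. The proposition is the midpoint of the following frontier.

\begin{proposition}
\label{profrontier}
\begin{enumerate}
\item[(i)] At every regular distribution, $T_\tau$ secures the share $2\tau$ under $\fix$, the share $1-2\tau$ under every convex cost, and the share $\min\{2\tau,1-2\tau\}$ under every concave cost.
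\item[(ii)] If a symmetric benchmark secures $\alpha$ under $\fix$ and $\beta$ under $\lin$ at every translate of the regular density $\frac12(1+|x|)^{-2}$, then $\alpha+\beta\le1$.
\item[(iii)] If a monotone symmetric benchmark secures $\alpha$ under $\fix$ at every degenerate distribution, and $\beta$ under $\lin$ at some symmetric single-peaked density, then $\alpha+\beta\le1$.
\end{enumerate}
\end{proposition}

The prices that are discarded protect against fixed-cost attacks, and those that are averaged protect against variable-cost attacks. Each share equals the fraction of prices assigned to that task. Part (ii) says that no formula improves on this division, even if it is tailored to the shape of the distribution. Part (iii) shows that, for monotone formulas, the bound owes nothing to heavy tails: it is enough that prices might be normal and might have no dispersion. The only rivals used in the proofs of these two parts are the mean and the median.

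\begin{remark}
\label{remreg}
Some restriction such as regularity is needed. No symmetric benchmark secures one and the same positive share under both $\fix$ and $\lin$ at all symmetric single-peaked distributions.
\end{remark}

A worst-case criterion may select formulas that are needlessly weak away from the worst case. The next result addresses this concern and does not require regularity.

\begin{definition}
A benchmark is \emph{$\beta$-stable} if $\beta\,|B(Y)-B(X)|\le\E|Y-X|$ for every pair $(X,Y)$.
\end{definition}

Under linear costs, moving the mean by $\Delta$ costs $\Delta$. Stability asks for the share $\beta$ of this amount at every distribution, symmetric or not. The benchmark $T_\tau$ is $(1-2\tau)$-stable.

\begin{proposition}
\label{prodom}
Let $\tau\in(0,1/2)$ and let $B$ be symmetric and $(1-2\tau)$-stable.
\begin{enumerate}
\item[(i)] $R_B(F,\Delta,\fix)\le R_{T_\tau}(F,\Delta,\fix)$ for every symmetric single-peaked $F$ and every $\Delta>0$.
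\item[(ii)] If $B$ is also monotone and secures $2\tau$ under $\fix$ at every degenerate distribution, then $B=T_\tau$ at every distribution.
\end{enumerate}
\end{proposition}

Once the designer has chosen a level of stability, part (i) says that information about the shape of $F$ or about $\Delta$ is of no use against fixed costs. Part (ii) says that the interquartile mean is the only monotone, $1/2$-stable benchmark with the guarantee in Proposition~\ref{promain}.

The results so far leave out costs that are neither concave nor convex, such as a fixed cost plus a strictly convex variable cost. The guarantees also assume that prices are symmetric. The interquartile mean remains within a constant factor of the optimum in the following wider settings.

\begin{proposition}
\label{proall}
Let $C$ be any cost function.
\begin{enumerate}
\item[(i)] The interquartile mean secures the share $1/2$ at every degenerate distribution.
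\item[(ii)] It secures the share $1/4$ at every regular distribution.
\item[(iii)] If $F$ has a log-concave density, not necessarily symmetric, then $R_{T_{1/4}}(F,\Delta,C)\ge\frac16R_B(F,\Delta,C)$ for every $\Delta>0$ and every translation-equivariant benchmark $B$.
\end{enumerate}
\end{proposition}

The proof of (ii) and (iii) uses a manipulation that dispersion makes possible. When long moves are prohibitively expensive, mass can be carried across the distribution in relays: one group of prices takes the place of a second, which takes the place of a third, and so on. Relays bound the resistance of every rival formula in terms of the cost of shorter moves. Together with Proposition~\ref{promain}, part (ii) places the best guarantee over all costs and all regular distributions between $1/4$ and $1/2$.

\section{Benchmarks for a Heterogeneous Market}
\label{secHet}

There is now a finite set $I$ of subpopulations, and a manipulation is a family of pairs $(X_i,Y_i)$ with $X_i\sim F_i$. Its cost is proportional either to
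\[
\sum_{i\in I}p_i\Pr(Y_i\ne X_i)
\qquad\text{or to}\qquad
\sum_{i\in I}v_i\,\E\, c(|Y_i-X_i|),
\]
where $c$ is a convex cost function. I call these the \emph{fixed} and the \emph{variable regime}. The weights $p_i$ and $v_i$ are positive, incorporate the masses of the subpopulations, and each sum to one. For instance, $p_i$ may reflect the price of transaction ordering on a blockchain and $v_i$ the depth of its pools. The designer knows the weights, but not the regime or the function $c$.

A benchmark now depends on the profile of distributions of $Y=(Y_i)_{i\in I}$. Following \citet{hv}, it is \emph{symmetric$^*$} if it equals $t$ whenever every $Y_i$ is symmetric around $t$. It is $\beta$-stable if $\beta|B(Y)-B(X)|\le\sum_iv_i\E|Y_i-X_i|$. Resistance and shares are defined as before, with symmetric$^*$ benchmarks as the rivals.

Write $[z]_r\equiv\max\{-r,\min\{z,r\}\}$. For $\beta\in(0,1)$, $t\in\mathbb R$ and $\lambda\ge0$, let
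\[
\Phi_Y(t,\lambda)\equiv t+\frac1\beta\sum_{i\in I}v_i\,\E\,[Y_i-t]_{\lambda p_i/v_i}.
\]
This expression corrects a trial value $t$ by the deviations of prices from it. A small deviation counts in proportion to its variable cost, and the effect of a large one is capped in proportion to its fixed cost. The data select $t$ and $\lambda$ through a minimax over paths, as in the mountain-pass construction of \citet{ar}. Let $\Gamma^\pm$ be the set of continuous functions $\gamma:[0,\infty)\to\mathbb R$ with $\gamma(\lambda)\to\pm\infty$ as $\lambda\to\infty$.

\begin{definition}
The \emph{doubly weighted trimmed mean} is $D_\beta\equiv(D^++D^-)/2$, where
\[
D^+(Y)\equiv\inf_{\gamma\in\Gamma^+}\sup_{\lambda\ge0}\Phi_Y(\gamma(\lambda),\lambda),
\qquad
D^-(Y)\equiv\sup_{\gamma\in\Gamma^-}\inf_{\lambda\ge0}\Phi_Y(\gamma(\lambda),\lambda).
\]
\end{definition}

\begin{proposition}
\label{prohet}
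Let $\beta\in(0,1)$.
\begin{enumerate}
\item[(i)] $D_\beta$ is finite, symmetric$^*$, monotone, translation-equivariant and $\beta$-stable. In the variable regime, its resistance to a bias $\Delta$ is at least $\beta c(\Delta)$ at every profile.
\item[(ii)] Suppose the $F_i$ are symmetric single-peaked with a common centre. In the fixed regime, and for every $\Delta>0$, $D_\beta$ has the greatest resistance of all symmetric$^*$ $\beta$-stable benchmarks.
\item[(iii)] If $p=v$, then $D_\beta$ is the $\frac{1-\beta}2$-trimmed mean of the distribution obtained by pooling the subpopulations with these weights.
\end{enumerate}
\end{proposition}

One benchmark thus uses both sets of weights efficiently, for all biases and for subpopulations of different dispersion. Disagreement between the weights nevertheless has a price. Let $\omega\equiv\sum_i\min\{p_i,v_i\}$ measure their overlap.

\begin{proposition}
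\label{prooverlap}
Consider the profiles in which all subpopulations share one regular distribution. At all of them, $D_{\omega/2}$ secures the share $\omega/2$ in both regimes. A share that a symmetric$^*$ benchmark secures in both regimes at all of them cannot exceed
\[
\sum_{i\in I}\frac{p_iv_i}{p_i+v_i}\le\omega .
\]
\end{proposition}

When $p=v$, the guarantee and the sum both equal one half. If instead the venues with high fixed costs are mostly not those with deep liquidity, no formula does well in both regimes.

\section{Conclusion}
\label{secConclusion}

For regular price distributions and concave or convex costs, ignorance of the cost of manipulation reduces the protection that can be guaranteed by exactly one half, and averaging the middle half of the prices attains this value. A designer who fears one kind of attack more than the other can shift protection between them, one for one, by changing the trimming. These are relative guarantees. Where every formula is cheap to manipulate, as it may be when quotes are mere opinions, so is the interquartile mean.

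Some questions remain open. I do not know the best share under arbitrary costs, or for asymmetric prices. I also do not know whether a non-monotone formula can exceed one half when prices are known to be symmetric and log-concave. In heterogeneous markets, the relative weights are assumed known, and the efficient benchmark is given by a variational formula for which a simple algorithm would be useful.

\appendix

\section{Proofs}
\label{appProofs}

\subsection{Preliminaries}

Symmetric distributions are centred at zero unless stated otherwise. I write $\xi\equiv|Y-X|$ and $z^+\equiv\max\{z,0\}$. The stability of $T_\tau$ follows from the standard inequality $\int_0^1|Q_Y-Q_X|\le\E\xi$. Since $T_\tau(-Y)=-T_\tau(Y)$, and the classes of distributions and of rivals considered are closed under reflection, it suffices to bound the cost of manipulations that raise $T_\tau$.

Let $F$ be symmetric single-peaked and $t>0$. The \emph{reflection at $t$} moves a price $x<t$ to $2t-x$ with probability $\frac12\bigl(1-f(2t-x)/f(x)\bigr)$, or with probability $\frac12$ if $F$ is degenerate. This is a probability because $|2t-x|>|x|$. The result is the equal mixture of $F$ and its translate by $2t$, which is symmetric around $t$.\footnote{\citet{hv} uses this target distribution for the median. Here it is reached by the classical reflection coupling.} Let $\nu_t$ be the measure of the distances $z=t-x$ of the moved prices. It has density $\frac12(f(t-z)-f(t+z))$ on $(0,\infty)$, or is a mass $\frac12$ at $t$ if $F$ is degenerate. For every bounded odd function $\varphi$,
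\[
2\int\varphi\,d\nu_t=\E\,\varphi(t-X).
\]
The sign function shows that the reflection moves the mass $H(t)/2$. The function $[\cdot]_r$ gives
\begin{equation}
\label{equ}
u(t,r)\equiv\E[t-X]_r=2\int\min\{z,r\}\,d\nu_t(z)=\int_0^t\Pr(|X-s|<r)\,ds,
\end{equation}
where the last equality uses $u(0,r)=0$. Letting $r\to\infty$ shows that the total displacement $\int2z\,d\nu_t$ equals $t$. By \eqref{equ}, $u$ is concave in $r$ and $0\le u\le\min\{t,r\}$. It is also concave in $t\ge0$, because $\Pr(|X-s|<r)$ is nonincreasing in $s\ge0$.

\begin{lemma}
\label{lemstar}
Let $F$ be symmetric single-peaked and $h=H(\Delta)$. For every cost function, $R^*(F,\Delta,C)\le C(\Delta)$, with equality if $C$ is convex. For every concave cost, $R^*(F,\Delta,C)\le\frac h2C(2\Delta/h)$, with equality if $C=\fix$.
\end{lemma}

\begin{proof}
Translating all prices by $\Delta$ gives the first bound. The reflection at $\Delta$ and Jensen's inequality give the second. The equalities are the polar cases of \citet{hv}; I recall the reasons. Moving the mean by $\Delta$ requires $\E\xi\ge\Delta$, by the stability of $T_\tau$ as $\tau\downarrow0$, and so costs at least $C(\Delta)$ when $C$ is convex. If a mass $\epsilon<h/2$ is moved, choose $x\in(0,\Delta)$ with $H(x)>2\epsilon$. Then $\Pr(Y\le x)$ and $\Pr(Y\ge-x)$ both exceed $1/2$, so the median moves by less than $\Delta$.
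\end{proof}

The next lemma gives the inequalities announced in the introduction. Its first step is a version of the inequality for range value-at-risk in \citet{elw}.

\begin{lemma}
\label{lemkey}
Let $\beta=1-2\tau$, and suppose that either
\begin{enumerate}
\item[(a)] $F$ is regular and $\ell(\sigma)=\beta\sigma/(\tau H(\sigma))$; or
\item[(b)] $\tau=1/4$, $F$ has a log-concave density with supremum $M$, and $\ell(\sigma)=2\max\{\sigma,1/M\}$.
\end{enumerate}
If $T_\tau(Y)-T_\tau(X)\ge\Delta$, then
\begin{equation}
\label{eqkey}
\E\min\{(\xi-s)^+,\ \ell(\Delta-s)\}\ \ge\ \beta(\Delta-s)
\qquad\text{for all }s\in[0,\Delta).
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma=\Delta-s$, $\ell=\ell(\sigma)$, $A=\{\xi-s>\ell\}$ and $\epsilon=\Pr(A)$. If $\epsilon\ge\beta\sigma/\ell$, there is nothing to prove. Assume $\epsilon<\beta\sigma/\ell$, and note that $\beta\sigma/\ell\le\tau$ in both cases.

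Let $Z=Y$ on $A$ and $Z=\min\{Y,X+s\}$ off $A$. Then $\Pr(Z\le x+s)\ge F(x)-\epsilon$, so $Q_Z(u)\le Q_X(u+\epsilon)+s$ for $u\le1-\tau$. Also $0\le Y-Z\le(\xi-s)^+\mathbf 1_{A^c}$. Stability therefore gives
\[
\beta\sigma\le b(\epsilon)+\E\bigl[(\xi-s)^+\mathbf 1_{A^c}\bigr],
\qquad
b(\epsilon)\equiv\int_\tau^{1-\tau}\bigl(Q_X(u+\epsilon)-Q_X(u)\bigr)\,du .
\]
It remains to show that $b(\epsilon)\le\ell\epsilon$.

\medskip\noindent\textit{Case (a).} If $F$ is degenerate, $b=0$. Otherwise put $h=H(\sigma)$, so that $\epsilon<\tau h$. The function $\chi(y)=Q_X((1+y)/2)$ is odd, and $H(\chi(y))=y$ for $y\in(0,1)$. I claim that
\[
\chi(y)\le\frac{\sigma y}{2\tau h}\qquad\text{for }0<y\le\beta+2\epsilon .
\]
If $\chi(y)\le\sigma$, concavity of $H$ gives $\chi(y)/y\le\sigma/h$, which suffices. If $\chi(y)>\sigma$, then $h\le y<1$ and regularity gives $\chi(y)(1-y)/y\le\sigma(1-h)/h$. The claim follows because $1-y\ge2\tau-2\epsilon\ge2\tau(1-h)$. Hence
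\[
b(\epsilon)=\frac12\int_{|\beta-2\epsilon|}^{\beta+2\epsilon}\chi(y)\,dy
\le\frac12\cdot\frac{\sigma}{2\tau h}\cdot4\beta\epsilon=\ell\epsilon .
\]

\medskip\noindent\textit{Case (b).} The function $f\circ Q_X$ is concave on $(0,1)$, since its derivative $(\log f)'\circ Q_X$ is nonincreasing; see \citet{bobkov}. It is positive with supremum $M$, so $f(Q_X(u))\ge M\min\{u,1-u\}$. Integrating $Q_X'=1/(f\circ Q_X)$ yields
\[
b(\epsilon)=\int_{1/4}^{1/4+\epsilon}\bigl(Q_X(u+\tfrac12)-Q_X(u)\bigr)\,du
\le\frac1M\int_{1/4}^{1/4+\epsilon}-\log\bigl(2u(1-2u)\bigr)\,du .
\]
The last integrand is increasing on $[1/4,1/2)$ and has average $2$ on that interval. Thus $b(\epsilon)\le2\epsilon/M\le\ell\epsilon$.
\end{proof}

\subsection{Proof of Propositions \ref{promain} and \ref{profrontier} and Remark \ref{remreg}}

\begin{proof}
Proposition~\ref{promain} follows from Proposition~\ref{profrontier}(i) with $\tau=1/4$ and from Proposition~\ref{profrontier}(ii).

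\medskip\noindent\textit{Part (i).} Let $\beta=1-2\tau$ and $h=H(\Delta)$, and take a manipulation that raises $T_\tau$ by at least $\Delta$. A concave cost satisfies $C(\theta q)\ge\min\{1,\theta\}\,C(q)$ for all $\theta,q\ge0$. With $\ell=\beta\Delta/(\tau h)$, this inequality and \eqref{eqkey} at $s=0$ give
\[
\E\, C(\xi)\ \ge\ \frac{C(\ell)}\ell\,\E\min\{\xi,\ell\}\ \ge\ \tau h\,C(\ell)
\ \ge\ \min\{2\tau,\beta\}\cdot\frac h2\,C\Bigl(\frac{2\Delta}h\Bigr).
\]
For $\fix$, the third expression equals $2\tau\cdot h/2$.

Now let $C$ be convex. We may assume $C(\Delta)>0$. A subgradient $m$ at $\Delta$ satisfies $m\ge C(\Delta)/\Delta$, so $s=\Delta-C(\Delta)/m$ lies in $[0,\Delta)$, and $C(q)\ge m(q-s)^+$ for all $q$. By \eqref{eqkey}, $\E\, C(\xi)\ge m\beta(\Delta-s)=\beta C(\Delta)$. Lemma~\ref{lemstar} converts these three bounds into the stated shares.

\medskip\noindent\textit{Part (ii) and Remark~\ref{remreg}.} Neither share can exceed one, so assume that both are positive. Let $f$ be any Lipschitz symmetric single-peaked density at whose translates $B$ secures them. For $r,m>0$, let $G$ have density $f(x+m)$ on $[-r,r]$ and $f(x-m)$ elsewhere. Its total mass is one, because both translates give $[-r,r]$ the same mass.

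The distribution $G$ can be reached in two ways. Starting from the translate centred at $-m$, reflect through zero the excess $f(x+m)-f(x-m)$ on $x<-r$. This moves the mass
\[
\epsilon=\int_{r-m}^{r+m}f(x)\,dx=2mf(r)+o(m)
\]
as $m\downarrow0$. Starting from the translate centred at $m$, reflect through zero the excess $f(x-m)-f(x+m)$ on $(0,r]$. By dominated convergence and integration by parts, the total displacement is
\[
w=\int_0^r2x\bigl(f(x-m)-f(x+m)\bigr)\,dx=2m\bigl(H(r)-2rf(r)\bigr)+o(m).
\]
If $d=B(G)+m$ is positive, Lemma~\ref{lemstar} gives $\epsilon\ge\alpha H(d)/2$. Since $H(d)\sim2f(0)d$ as $d\downarrow0$, it follows that $B(G)+m\le\epsilon/(\alpha f(0))+o(m)$. Likewise, $m-B(G)\le w/\beta$. Add these inequalities, divide by $2m$ and let $m\downarrow0$:
\begin{equation}
\label{eqlocal}
1\le\frac{f(r)}{\alpha f(0)}+\frac{H(r)-2rf(r)}\beta .
\end{equation}
For $f(x)=\frac12(1+|x|)^{-2}$, the right-hand side is $(1/\alpha+r^2/\beta)/(1+r)^2$. At $r=\beta/\alpha$ it equals $1/(\alpha+\beta)$, which proves (ii). For $f(x)=\frac a2(1+|x|)^{-1-a}$, it tends to $1/(\alpha(1+r))$ as $a\downarrow0$. This contradicts \eqref{eqlocal} for large $r$ and proves the remark.

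\medskip\noindent\textit{Part (iii).} Assume $\alpha>0$, and let $X$ have the given density. Take $\epsilon\in(0,\alpha/2)$ and $t=Q_X(1-\epsilon)>0$. Let $Y=t$ if $|X|\le t$ and $Y=X$ otherwise. The distribution of $\min\{Y,t\}$ is obtained from the degenerate distribution at $t$ by moving the mass $\epsilon<\alpha/2$, so $B$ equals $t$ there. By monotonicity, $B(Y)\ge t$. Since $\E|Y-X|=(1-2\epsilon)t$, we get $\beta\le1-2\epsilon$. Let $\epsilon\uparrow\alpha/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prodom}}

\begin{proof}
Part (i) is the case of one subpopulation in Proposition~\ref{prohet}, which is proved independently below.

For (ii), write $Y=Q(V)$, with $V$ uniform on $(0,1)$ and $Q=Q_Y$. Take $\epsilon\in(0,\tau)$ and $t=Q(\tau)$. Let $Z=t$ if $V\le1-\epsilon$ and $Z=Y$ otherwise. A mass smaller than $\tau$ cannot move $B$ away from a degenerate distribution, so $B(Z)=t$. Monotonicity and stability give
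\[
B(Y)\le B(\max\{Y,t\})\le t+\frac1{1-2\tau}\int_\tau^{1-\epsilon}(Q(u)-t)\,du .
\]
Letting $\epsilon\uparrow\tau$ yields $B(Y)\le T_\tau(Y)$. The benchmark $Y\mapsto-B(-Y)$ satisfies the same assumptions, which gives the reverse inequality.
\end{proof}

\subsection{Proof of Proposition \ref{proall}}

\begin{proof}
Fix a manipulation that raises $T_{1/4}$ by at least $\Delta$.

For (i), let $a=Q_\xi(1/2)$ and $a'=Q_\xi(3/4)$. Since $Y\le\xi$, we have $\Delta\le T_{1/4}(\xi)\le(a+a')/2$. Raising half of the prices by $a$ and the rest by $a'$ preserves symmetry, so $R^*\le(C(a)+C(a'))/2$. On the other hand,
\[
\E\, C(\xi)\ge\int_{1/2}^1C(Q_\xi(u))\,du\ge\frac{C(a)+C(a')}4 .
\]

I prove (ii) and (iii) together. In (ii), part (i) allows us to assume that $F$ has a density; let $U=R^*(F,\Delta,C)$, $\theta=1/2$ and $\ell(\sigma)=2\sigma/H(\sigma)$. In (iii), let $U=R_B(F,\Delta,C)$, $\theta=1/3$ and $\ell(\sigma)=2\max\{\sigma,1/M\}$. In both cases $U\le C(\Delta)$, inequality \eqref{eqkey} holds with $\beta=1/2$, and the claim is that $\E\, C(\xi)\ge\theta U/2$. Assume $U>0$.

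In both cases $\ell$ is nondecreasing and $2$-Lipschitz, and $\ell(0)\equiv\ell(0+)>0$. This is clear in (iii). In (ii), $\ell$ is nondecreasing because $H$ is concave, while $\ell(\sigma)-2\sigma$ is nonincreasing by regularity and positive for small $\sigma$.

\medskip\noindent\textit{Step 1: relays.} Each level set $\{f>y\}$ is an interval; call its length $L(y)$. I claim that, for $0<\delta\le e$, $F$ can be turned into its translate by $\delta$ by raising a mass of at most
\begin{equation}
\label{eqrelay}
\frac\delta e+\int_0^\infty\min\{L(y),\delta\}\,dy,
\end{equation}
with no price raised by more than $e$.

Since $f=\int_0^\infty\mathbf 1\{f>y\}\,dy$, it suffices to treat Lebesgue measure on an interval $[0,L]$ and then integrate over $y$. Let $n=\lceil L/e\rceil$. If $L\le n\delta$, raise the whole interval by $\delta$. Otherwise, raise each of the disjoint blocks $[jL/n,\,jL/n+\delta]$, $j=0,\dots,n-1$, by $L/n\le e$. Either way, the result is Lebesgue measure on $[\delta,L+\delta]$. The mass moved is $\min\{L,n\delta\}\le\delta L/e+\min\{L,\delta\}$, and $\int L(y)\,dy=1$. This proves the claim. The integral in \eqref{eqrelay} equals $H(\delta/2)$ in (ii), and is at most $\delta M$ in (iii).

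\medskip\noindent\textit{Step 2: a restriction on $C$.} For $0\le s<\Delta\le q$,
\begin{equation}
\label{eqgrowth}
C(q)-C(s)\ \ge\ \theta\,\frac{U-C(s)}{\Delta-s}\,\min\{q-s,\ \ell(\Delta-s)\}.
\end{equation}
To see this, put $\sigma=\Delta-s$ and $e=q-s$. We may assume $U>C(s)$. If $\min\{e,\ell(\sigma)\}\le2\sigma$, the inequality follows from $C(q)\ge U$ and $\theta\le1/2$. Suppose then that both $e$ and $\ell(\sigma)$ exceed $2\sigma$.

In (ii), apply Step 1 with $\delta=2\sigma$ to half of the population. The result is symmetric around $\sigma$, and the mass moved is at most $\sigma(1/e+1/\ell(\sigma))$. In (iii), we have $\ell(\sigma)=2/M$. Apply Step 1 with $\delta=\sigma$ to the whole population, which moves a mass of at most $\sigma(1/e+2/\ell(\sigma))$. In both cases the mass moved is at most $\mu\equiv\sigma/(\theta\min\{e,\ell(\sigma)\})$. Now add $s$ to every price. The combined manipulation raises every rival benchmark by $\Delta$, so $U\le C(s)+\mu\,(C(q)-C(s))$. This is \eqref{eqgrowth}.

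\medskip\noindent\textit{Step 3: a minorant of $C$.} Let
\[
m\equiv\sup_{0\le s<\Delta}\frac{U-C(s)}{\Delta-s},\qquad s_0\equiv\Delta-\frac Um .
\]
Taking $s=0$ gives $m\ge U/\Delta$. Inequality \eqref{eqgrowth} at $q=2\Delta$, together with $\ell(0)>0$, gives $m<\infty$. Hence $s_0\in[0,\Delta)$. I claim that
\begin{equation}
\label{eqminor}
C(q)\ge\theta m\min\{(q-s_0)^+,\ \ell(\Delta-s_0)\}\qquad\text{for all }q\ge0 .
\end{equation}
For $q<\Delta$, the definition of $m$ gives $C(q)\ge m(q-s_0)$, which suffices. For $q\ge\Delta$, take a sequence $s_n\to s^*\in[0,\Delta]$ along which the ratio tends to $m$. Then $C(s_n)\to m(s^*-s_0)$, so $d\equiv s^*-s_0\ge0$. Passing to the limit in \eqref{eqgrowth} and using $\theta\le1/2$,
\begin{align*}
C(q)&\ge md+\theta m\min\{q-s^*,\ \ell(\Delta-s^*)\}\\
&\ge\theta m\min\{q-s^*+2d,\ \ell(\Delta-s^*)+2d\}.
\end{align*}
Since $\ell$ is $2$-Lipschitz, this implies \eqref{eqminor}.

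Finally, \eqref{eqminor} and \eqref{eqkey} at $s_0$ give $\E\, C(\xi)\ge\theta m(\Delta-s_0)/2=\theta U/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prohet}}

\begin{proof}
\textit{Part (i).} Take $\gamma^\pm\in\Gamma^\pm$. Either $\gamma^-(0)\le\gamma^+(0)$, or the two paths cross. Since $\Phi_Y(t,0)=t$, in both cases there is a $\lambda$ with $\Phi_Y(\gamma^-(\lambda),\lambda)\le\Phi_Y(\gamma^+(\lambda),\lambda)$. Hence $D^-\le D^+$.

Let $a=\min_ip_i/v_i$. By bounded convergence, $\Phi_Y(a\lambda,\lambda)/\lambda\to a-a/\beta<0$ as $\lambda\to\infty$. As $\Phi_Y$ is continuous, $D^+<\infty$. Since $D^-(Y)=-D^+(-Y)$, both are finite and $D_\beta(-Y)=-D_\beta(Y)$. Shifting the paths shows that $D_\beta$ is translation-equivariant, and therefore symmetric$^*$. For each $(t,\lambda)$, the map $Y\mapsto\Phi_Y(t,\lambda)$ is monotone and $\beta$-stable, and these properties pass to infima, suprema and averages.

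Suppose $D_\beta(Y)-D_\beta(X)\ge\Delta$ and $s\in[0,\Delta)$. With $Z_i=\min\{Y_i,X_i+s\}$, we have $D_\beta(Z)\le D_\beta(X)+s$. Stability gives
\[
\sum_iv_i\,\E(|Y_i-X_i|-s)^+\ge\beta(\Delta-s).
\]
The subgradient argument in the proof of Proposition~\ref{profrontier}(i) now bounds the cost below by $\beta c(\Delta)$. Downward manipulations are handled by reflection.

\medskip\noindent\textit{Part (ii).} Let $B$ be symmetric$^*$ and $\beta$-stable. Suppose a manipulation of fixed cost $\epsilon_0$ achieves $|D_\beta(Y)|\ge\Delta$. After a reflection, we may assume $D_\beta(Y)\ge\Delta$, and so $D^+(Y)\ge\Delta$. Given any $\epsilon>\epsilon_0$, I construct a manipulation of cost at most $\epsilon$ that raises $B$ by at least $\Delta$.

With $u_i$ as in \eqref{equ}, define for $t,\lambda\ge0$
\[
\phi_\epsilon(t,\lambda)\equiv\Phi_X(t,\lambda)+\frac{2\lambda\epsilon}\beta
=t-\frac1\beta\sum_iv_i\,u_i\Bigl(t,\frac{\lambda p_i}{v_i}\Bigr)+\frac{2\lambda\epsilon}\beta .
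\]
This function is continuous, convex in $t$ and convex in $\lambda$. Moreover,
\begin{equation}
\label{eqphi}
\phi_\epsilon(t,\lambda)\ge t-\frac{\min\{t,\lambda\}}\beta+\frac{2\lambda\epsilon}\beta,
\qquad
\phi_\epsilon(0,\lambda)=\frac{2\lambda\epsilon}\beta .
\end{equation}
Moving a price of subpopulation $i$ changes its term $v_i[\cdot]_{\lambda p_i/v_i}$ by at most $2\lambda p_i$. Therefore $\Phi_Y\le\phi_{\epsilon_0}$.

\medskip\noindent\textit{Step 1: there is $\lambda^*$ such that $\phi_\epsilon(t,\lambda^*)>\Delta$ for all $t\ge0$.} Suppose not. Fix $\epsilon_1\in(\epsilon_0,\epsilon)$ and put $\lambda_0=\beta\Delta/(4\epsilon_1)$. For $\lambda\le\lambda_0$, we have $\phi_{\epsilon_1}(0,\lambda)\le\Delta/2$. For $\lambda\ge\lambda_0$, some $t\ge0$ satisfies $\phi_{\epsilon_1}(t,\lambda)\le\Delta-2\lambda_0(\epsilon-\epsilon_1)/\beta$. Hence there is $\Delta'<\Delta$ such that
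\[
J(\lambda)\equiv\{t\ge0:\phi_{\epsilon_1}(t,\lambda)<\Delta'\}
\]
is nonempty for every $\lambda$. It is convex, and each of its points remains in $J$ for nearby values of $\lambda$. A partition of unity thus gives a continuous selection $\gamma(\lambda)\in J(\lambda)$. By \eqref{eqphi}, $(1/\beta-1)\gamma(\lambda)\ge2\lambda\epsilon_1/\beta-\Delta'$, so $\gamma\in\Gamma^+$. Then $D^+(Y)\le\Delta'$, a contradiction.

\medskip\noindent\textit{Step 2: there is $t^*\ge0$ such that $\phi_\epsilon(t^*,\lambda)\ge\Delta$ for all $\lambda\ge0$.} Suppose not. For each $t\ge0$, the set $K(t)=\{\lambda\ge0:\phi_\epsilon(t,\lambda)<\Delta\}$ is then a nonempty interval that misses $\lambda^*$. Consider the set of $t$ for which $K(t)$ lies below $\lambda^*$, and the set for which it lies above. They are disjoint, relatively open, and cover $[0,\infty)$. The first contains $0$, because $0\in K(0)$. The second contains all large $t$, because $\phi_\epsilon(t,\lambda)\ge t-\lambda/\beta$. This contradicts the connectedness of $[0,\infty)$. Taking $\lambda=0$ shows that $t^*\ge\Delta$.

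\medskip\noindent\textit{Step 3: the attack on $B$.} Consider the reflection at $t^*$ in every subpopulation, with measures $\nu_i$. It makes every subpopulation symmetric around $t^*$. Give a move of length $2z$ in subpopulation $i$ the index $y=v_iz/p_i$, and let $N$ be the sum over $i$ of the images of $p_i\nu_i$ under these maps. Carrying out a part $N'\le N$ of the moves has a fixed cost equal to the mass of $N'$, and a $v$-weighted displacement of $2\int y\,dN'$. By \eqref{equ},
\[
\Phi_X(t^*,\lambda)=t^*-\frac2\beta\int\min\{y,\lambda\}\,dN(y).
\]
If $N$ has mass at most $\epsilon$, carry out all the moves; then $B=t^*\ge\Delta$. Otherwise, carry out a part $N'$ of mass $\epsilon$ with the highest indices, and call the resulting prices $Y'$. There is a threshold $\lambda$ such that $y\ge\lambda$ on $N'$ and $y\le\lambda$ on $N-N'$. The remaining moves would take $B$ to $t^*$, so stability gives
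\begin{align*}
B(Y')&\ge t^*-\frac2\beta\int y\,d(N-N')\\
&=t^*-\frac2\beta\Bigl(\int\min\{y,\lambda\}\,dN-\lambda\epsilon\Bigr)
=\phi_\epsilon(t^*,\lambda)\ge\Delta .
\end{align*}

\medskip\noindent\textit{Part (iii).} Let $G$ be the pooled distribution, $\tau=(1-\beta)/2$, and let $a$ be the $\tau$-quantile of $G$. Along the path $\gamma(\lambda)=a+\lambda$,
\begin{align*}
\Phi_Y(a+\lambda,\lambda)&=a+\frac1\beta\int_a^{a+2\lambda}\bigl(1-\tau-G(y)\bigr)\,dy\\
&\le a+\frac1\beta\int_a^\infty\bigl(1-\tau-G(y)\bigr)^+dy=T_\tau(G).
\end{align*}
Thus $D^+\le T_\tau(G)$. By reflection, $D^-\ge T_\tau(G)$. Since $D^-\le D^+$, all three are equal.
\end{proof}

\subsection{Proof of Proposition \ref{prooverlap}}

\begin{proof}
The greatest resistance is $H(\Delta)/2$ in the fixed regime and $c(\Delta)$ in the variable regime. Indeed, the manipulations in Lemma~\ref{lemstar} can be applied to each subpopulation, and the bounds are attained by the median of the $p$-pooled distribution and the mean of the $v$-pooled distribution.

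Let $B$ be the interquartile mean of the distribution pooled with weights $w_i=\min\{p_i,v_i\}/\omega$. It is symmetric$^*$, and it is $\omega/2$-stable because $v_i\ge\omega w_i$. Since $p_i\ge\omega w_i$, Proposition~\ref{promain} shows that its resistance in the fixed regime is at least $\omega H(\Delta)/4$. By Proposition~\ref{prohet}(ii), the same is true of $D_{\omega/2}$. Proposition~\ref{prohet}(i) covers the variable regime.

For the upper bound, suppose the share $\rho>0$ is secured in both regimes. Repeat the construction that led to \eqref{eqlocal}, with $f(x)=\frac12(1+|x|)^{-2}$, a linear $c$, and the cut-off $r_i=p_i/v_i$ in subpopulation $i$. The two costs become
\[
\epsilon=m\sum_i\frac{p_i}{(1+r_i)^2}+o(m),\qquad
w=2m\sum_i\frac{v_ir_i^2}{(1+r_i)^2}+o(m).
\]
As before, $2m\le(2\epsilon+w)/\rho+o(m)$. Hence
\[
\rho\le\sum_i\frac{p_i+v_ir_i^2}{(1+r_i)^2}=\sum_i\frac{p_iv_i}{p_i+v_i}.\qedhere
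\]
\end{proof}

\section{Regular Price Distributions}
\label{appReg}

This appendix shows that a symmetric density $f$ is regular if $f^{-1/2}$ is convex, with the value $+\infty$ where $f=0$. Such a density is single-peaked, since an even convex function is nondecreasing on $[0,\infty)$.

Put $g=(2f)^{-1/2}$ and $S=1-H$, and consider the interval of $x>0$ on which $S>0$. At a point of differentiability with $g'(x)>0$, convexity gives
\[
S(x)=\int_x^\infty g(y)^{-2}\,dy\le\int_0^\infty\bigl(g(x)+g'(x)s\bigr)^{-2}ds=\frac1{g(x)g'(x)} .
\]
Hence $(gS)'=g'S-1/g\le0$ almost everywhere, and $(1/S)'=(gS)^{-2}$ is nondecreasing. The odds $H/S=1/S-1$ are therefore convex and vanish at zero, so $H(x)/(xS(x))$ is nondecreasing. Beyond this interval, $xS/H$ is zero. This proves regularity.

If $f$ is log-concave, $f^{-1/2}=\exp(-\frac12\log f)$ is convex. For the Student density with $n\ge1$ degrees of freedom, $f^{-1/2}$ is proportional to $\bigl(\sqrt{1+x^2/n}\,\bigr)^{(n+1)/2}$, which is convex. The density $\frac12(1+|x|)^{-2}$ of Proposition~\ref{profrontier}(ii) is the boundary case: it has $H(x)=x/(1+x)$, so $x(1-H(x))/H(x)$ is constant.

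\end{document}
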